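# Automatic ARMA Fitting for Spatially Adaptive Estimation of Gaussian Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies the spectral density estimator that minimizes Whittle's criterion plus a penalty $c(p+q)\log n$ over all ARMA$(p,q)$ models. The orders are not bounded, and the roots may approach the unit circle and each other. For Gaussian series we prove an oracle inequality for every $c>1/4$, which includes the BIC value $c=1/2$. The loss is truncated squared error for the log-spectrum, and the log-spectrum is assumed bounded apart from finitely many fractional poles and zeros of the spectrum. It follows that, at every bounded log-spectrum, the risk is at most a multiple of $(\log n)^3$ times the bias–variance bound of the ideal variable-bandwidth local polynomial fit. The rate is $(\log n/n)^{2\beta/(2\beta+1)}$ on bounded classes of spatially inhomogeneous smoothness $\beta$. The constant $1/4$ is sharp. For a Gaussian ARMA series the selected orders are consistent when $c>1/4$, and their sum grows like a power of $n$ when $0<c<1/4$.

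KEY WORDS: ARMA model, BIC, minimal penalty, rational approximation, spatial adaptation, Whittle likelihood.

## 1 Introduction

A spectral density may have narrow peaks at some frequencies and be nearly flat at others, and an automatic estimator has to find the right resolution at each. Let $X_1,\dots,X_n$ be observations from a zero mean stationary series with spectral density $f$, and put $m=\log f$. The usual starting point is the periodogram

$$I^{(n)}(\lambda_k)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{-it\lambda_k}\Big|^2,\qquad \lambda_k=\frac{2\pi k}n,\quad k=1,\dots,N=[(n-1)/2].$$

Whittle's likelihood treats these ordinates as independent exponential variables with means $f(\lambda_k)$.

One family of methods smooths the periodogram. Fan and Kreutzberger (1998) compared three local polynomial smoothers and recommended the one based on Whittle's likelihood. Varying smoothness can be handled by wavelet thresholding (Neumann, 1996) or by selection among linear spaces (Comte, 2001). Such methods are commonly judged against an ideal smoother that knows the best resolution at every point. See Donoho and Johnstone (1994) and Lepski, Mammen and Spokoiny (1997).

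A second family fits an ARMA model whose orders are chosen by a criterion such as BIC. Its nonparametric theory is well developed for pure autoregressions (Berk, 1974; Shibata, 1981). For mixed models, Hannan (1980) proved that BIC is consistent when the orders are bounded and the moving average roots are kept away from the unit circle. A penalty of order $\log\log n$ is then enough. Veres (1987) studied the irregular likelihood ratio in overfitted models, and Pötscher (1990) removed the bound on the orders by modifying the selection rule. Consistency of BIC without such a bound is known for Markov chains (Csiszár and Shields, 2000) and location mixtures (Gassiat and van Handel, 2013).

Fan and Kreutzberger motivated local smoothing partly by the concern that ARMA models approximate some spectra poorly. Is there a spectrum at which local smoothing has a much better rate than ARMA fitting with BIC? General model selection theory (Barron, Birgé and Massart, 1999) does not answer this. It requires a sufficiently large constant in the penalty, whereas BIC fixes the constant. Also, sharp local features call for nearly cancelling roots close to the unit circle, which the classical theory excludes.

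We show that the answer is no for Gaussian series with bounded log-spectrum, when Whittle's form of BIC is minimized globally. In truncated squared error, the ARMA estimator meets the bias–variance bound of the ideal local polynomial fit up to a factor $(\log n)^3$. For piecewise analytic log-spectra it has a nearly parametric rate. The main result is an oracle inequality that holds as soon as the penalty exceeds one half of the BIC penalty. One half is also the threshold for consistent order selection, so it is a minimal penalty in the sense of Birgé and Massart (2007).

Section 2 defines the estimator and explains the threshold. Section 3 compares ARMA approximation with local polynomial approximation. The statistical results are stated in Section 4 and all proofs are in Section 5.

## 2 Estimation of spectral density

Throughout, $L=\log n$. Let $\mathcal G$ be the set of all functions

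$$g(\lambda)=\frac{\sigma^2}{2\pi}\frac{|\theta(e^{-i\lambda})|^2}{|\phi(e^{-i\lambda})|^2},\qquad \sigma>0,$$

where $\phi$ and $\theta$ are real polynomials with constant term one, no common zero, and no zero in the closed unit disc. If their degrees are $p$ and $q$, put $K(g)=p+q$. The function $u=\log g$ has the form

$$u(\lambda)=\alpha+\sum_{j=1}^{K}\varepsilon_j\log|e^{i\lambda}-z_j|^2,\qquad \varepsilon_j=\pm1,\quad 0<|z_j|<1. \tag{2.1}$$

We call the $z_j$ the roots of $u$ and write $K(u)=K(g)$. Nonreal roots occur in conjugate pairs. The class $\mathcal G$ is closed under products and quotients, and $K$ is subadditive under both.

Whittle's negative log-likelihood is

$$W(g)=\sum_{k=1}^N\{\log g(\lambda_k)+I^{(n)}(\lambda_k)/g(\lambda_k)\}.$$

Given $c>0$, let $\hat f\in\mathcal G$ be any measurable function of the periodogram such that

$$W(\hat f)+cK(\hat f)L\le\inf_{g\in\mathcal G}\{W(g)+cK(g)L\}+1, \tag{2.2}$$

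and put $\hat m=\log\hat f$. BIC is the case $c=1/2$. The added one allows for an infimum that is not attained.

Let $\|\cdot\|$ be the norm of $L_2[0,\pi]$. Since (2.2) does not limit the height of very narrow peaks between Fourier frequencies, we use the truncated loss

$$\ell(\hat m,m)=\int_0^\pi\min\{1,(\hat m(\lambda)-m(\lambda))^2\}\,d\lambda .$$

The threshold has a simple explanation. Searching over about $n$ frequencies finds a spurious peak that lowers $W$ by about $\log n$. The same effect determines the penalty in sinusoidal regression (Quinn, 1989; Kavalieris and Hannan, 1994). If each conjugate pair of roots could make its own search, the gain would be $(\log n)/2$ per parameter, exactly the BIC penalty. However, an isolated root near the circle spoils the fit on an interval around it, so it needs a companion nearby. One search therefore costs four parameters. The proof shows that all the remaining freedom is worth only $O(\log\log n)$ per parameter, uniformly in the order.

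## 3 Comparisons with other methods

Fix a degree $r\ge0$. For a bounded function $m$, let $b(\lambda,h)$ be its distance, in essential supremum norm on $[\lambda-h,\lambda+h]\cap[0,\pi]$, from the polynomials of degree at most $r$. The usual bias–variance bound for a local polynomial fit with the ideal bandwidth at every frequency is

$$R_n(m)=\int_0^\pi\inf_{0<h\le\pi}\Big\{b^2(\lambda,h)+\frac1{nh}\Big\}\,d\lambda .$$

Note that $R_n(m)\ge1/n$.

Let $\sigma_\nu(m)$ be the $L_2$ distance from $m$ to the piecewise polynomials of degree at most $r$ with at most $\nu$ pieces and arbitrary knots. Spatially inhomogeneous smoothness of order $\beta>0$ is expressed by

$$\sigma_\nu(m)\le M\nu^{-\beta},\qquad \nu=1,2,\dots. \tag{3.1}$$

This holds with $\beta=1$ for functions of bounded variation. It also holds on Besov balls of smoothness $\beta$ in $L_v$ when $1/v-1/2<\beta<r+1$ (Birgé and Massart, 2000).

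ARMA models approximate about as well as these piecewise polynomials.

**Theorem 1** *Suppose $|m|\le B$ on $[0,\pi]$, and let $\nu\ge1$ and $D\ge2$ be integers. In each case below there is $g\in\mathcal G$ with $|\log g|\le B+1$ and the stated properties.*

*(a) In general, $K(g)\le C\nu D^2$ and $\|\log g-m\|\le C\{\sigma_\nu(m)+e^{-D}\}$, where $C=C(B,r)$.*

*(b) Under (3.1), $K(g)\le C\nu$ and $\|\log g-m\|\le C\nu^{-\beta}$, where $C=C(B,r,\beta,M)$.*

*(c) If $m$ has finitely many pieces, each extending analytically to a neighborhood of its closed interval, then $K(g)\le CD^2$ and $\|\log g-m\|\le Ce^{-D}$, where $C=C(B,m)$.*

For unconstrained rational functions, results of this kind go back to Newman (1964), Pekarskii and Petrushev. See Chapter 8 of Petrushev and Popov (1987). Our proof adapts their method to give positivity and a bound on the logarithmic scale.

## 4 Sampling properties

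The following conditions will be used.

- (i) $\{X_t\}$ is a zero mean stationary Gaussian process with spectral density $f=f_0f_1$.
- (ii) The function $m_0=\log f_0$ satisfies $|m_0|\le B$.
- (iii) $f_1(\lambda)=\prod_{j=1}^s|e^{i\lambda}-e^{i\omega_j}|^{-2d_j}$, where the points $e^{i\omega_j}$ are distinct, $0<|d_j|<1/2$, and the set of pairs $(e^{i\omega_j},d_j)$ is closed under conjugation. The case $s=0$, $f_1=1$ is allowed.
- (iv) $c>1/4$.

No smoothness of $m_0$ is assumed, and the estimator uses neither $B$ nor $f_1$. Condition (iii) allows ordinary and seasonal long memory.

**Theorem 2** *Under Conditions (i)–(iv), for $n\ge n_0(c)$,*

$$E\,\ell(\hat m,m)+\frac Ln\,EK(\hat f)\le C\inf_{g\in\mathcal G:\ |\log g|\le B+1}\Big\{\|\log g-m_0\|^2+\frac{\{K(g)+1\}L}n\Big\}+\frac{CsL^3}n ,$$

*where $C$ depends only on $c$, $B$ and $f_1$.*

The restriction $|\log g|\le B+1$ applies to the comparison model only. Combining the two theorems gives the following rates.

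**Corollary 1** *Under Conditions (i)–(iv), for $n\ge n_0(c)$:*

*(a) $E\,\ell(\hat m,m)\le C(\log n)^3R_n(m_0)$.*

*(b) If $m_0$ satisfies (3.1), then $E\,\ell(\hat m,m)\le C(\log n/n)^{2\beta/(2\beta+1)}$.*

*(c) If $m_0$ is piecewise analytic as in Theorem 1(c), then $E\,\ell(\hat m,m)\le C(\log n)^3/n$.*

*The constants depend only on $c$, $f_1$ and the quantities listed in the corresponding part of Theorem 1.*

The next result concerns order selection. It also shows that the inequality in Theorem 2 fails when $c<1/4$.

**Theorem 3** *Let $\{X_t\}$ be a zero mean stationary Gaussian process with a fixed spectral density $f\in\mathcal G$ of orders $(p_0,q_0)$.*

*(a) If $c>1/4$, then $\hat f$ has orders $(p_0,q_0)$ with probability tending to one.*

*(b) If $0<c<1/4$ and $0<\gamma<1-4c$, then with probability tending to one*

$$K(\hat f)\ge n^\gamma\quad\text{and}\quad\sum_{k=1}^N\min\{1,(\hat m(\lambda_k)-m(\lambda_k))^2\}\ge n^\gamma .$$

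**Remark 1.** One estimator satisfies Corollary 1 for all $r$ and $\beta$. The rate in (b) is within a logarithmic factor of the classical minimax rate $n^{-2\beta/(2\beta+1)}$. The comparison in (a) cannot be reversed. If $m_0^{(r+1)}$ is continuous and nonzero on some interval, then $R_n(m_0)$ is at least of order $n^{-(2r+2)/(2r+3)}$, even when (c) applies.

**Remark 2.** If $s=0$ and $\hat m$ is clipped to $[-B,B]$ after fitting, Theorem 2 and Corollary 1 hold for ordinary integrated squared error.

**Remark 3.** The results concern the global minimizer of Whittle's criterion, and no algorithm is claimed. They do not cover the exact Gaussian likelihood, non-Gaussian series, or the value $c=1/4$. The overfitted models in the proof of Theorem 3(b) have peaks narrower than the Fourier spacing, as (2.2) permits.

## 5 Proofs

The letter $C$ denotes a constant that may change from line to line, and $n$ is taken sufficiently large. Each $g\in\mathcal G$ is a ratio of polynomials in $\cos\lambda$ of degrees $q$ and $p$. Differentiating, we see that

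$$\log g\text{ is monotone on each of at most }K(g)+1\text{ intervals covering }[0,\pi]. \tag{5.1}$$

Conversely, by the Fejér–Riesz theorem, a ratio of strictly positive even trigonometric polynomials belongs to $\mathcal G$, with $K$ at most the sum of their degrees. The classical polynomial inequalities used below are in Borwein and Erdélyi (1995).

**Lemma 1** *Let $A_1,\dots,A_\nu\subset[0,\pi]$ be intervals with disjoint interiors, lengths at most one, and midpoints $x_i$. Put $t_i(\lambda)=\tan\{(\lambda-x_i)/2\}/\tan(|A_i|/4)$. Let $P_i$ be real polynomials of degree at most $D$, where $D\ge2$, with $|P_i|\le a_i$ on $[-1,1]$. There is a ratio $\rho$ of real even trigonometric polynomials of degree at most $C\nu D^2$, with positive denominator, such that*

$$\Big\|\rho-\sum_iP_i(t_i)1_{A_i}\Big\|\le C2^{-D/3}\Big(\sum_ia_i^2|A_i|\Big)^{1/2}.$$

**Proof.** Following Newman, put

$$Z(w)=\prod_{j=0}^D\Big(\frac{w-2^{-j}}{w+2^{-j}}\Big)^{2D},\qquad \chi(t)=\frac1{1+Z(w)},\qquad w=\frac{1-t^2}{1+t^2}.$$

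Then $0\le\chi\le1$ and $Z(-w)=1/Z(w)$. For $2^{-D}\le w\le1$, all the ratios in $Z$ have modulus at most one and one has modulus at most $1/3$, so $1-\chi\le9^{-D}$. For $w\le-2^{-D}$, using also the factor $j=0$,

$$\chi\le\min(9^{-D},|t|^{-4D})\le3^{-D}|t|^{-2D}.$$

If $|w|<2^{-D}$, then $||t|-1|\le2^{1-D}$. Chebyshev's growth bound gives $|P_i|\le Ca_i$ on this set, and $|P_i(t)|\le a_i(2|t|)^D$ for all $|t|\ge1$. Hence $e_i=P_i(t_i)\{\chi(t_i)-1_{A_i}\}$ satisfies, on the whole circle,

$$|e_i|\le Ca_i\{(2/3)^D(1+t_i^2)^{-1}+1_{E_i}\},$$

where $E_i$ lies within $|A_i|$ of $x_i$ and $|E_i|\le C2^{-D}|A_i|$.

For $\psi\in L_2$ let $\psi^*=(\mathcal M|\psi|^{3/2})^{2/3}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Summing over dyadic annuli for the first term and applying Hölder's inequality to the second gives

$$\int|e_i\psi|\le C2^{-D/3}a_i\int_{A_i}\psi^*.$$

The map $\psi\mapsto\psi^*$ is bounded on $L_2$, so by duality $\sum e_i$ obeys the required bound on the whole circle. With $\rho_0=\sum P_i(t_i)\chi(t_i)$, take $\rho(\lambda)=\rho_0(\lambda)+\rho_0(-\lambda)$. ∎

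**Proof of Theorem 1.** Put

$$G(y)=\frac{e^{-B-1}+e^{B+1}y^2}{1+y^2},\qquad F(v)=\Big(\frac{e^v-e^{-B-1}}{e^{B+1}-e^v}\Big)^{1/2}.$$

Then $G(F(v))=e^v$, the function $\log G$ is Lipschitz on the real line, and $F$ is analytic near $[-B,B]$. It suffices to approximate $F(m)$ by a function $\rho$ as in Lemma 1 and take $g=G(\rho)$.

Clipping a piecewise polynomial to $[-B,B]$ does not increase its distance from $m$, and multiplies the number of pieces by at most $2r+1$. Let $S,S'$ be two piecewise polynomials bounded by $B$, each with at most $\nu$ pieces. We claim there is $\rho$ of degree at most $C\nu D^2$ with

$$\|\rho-\{F(S)-F(S')\}\|\le Ce^{-D}\|S-S'\|. \tag{5.2}$$

Take a common refinement into intervals $A$ of length at most one, and use the variable $t$ of Lemma 1 on each. The function $(\lambda-x)/|A|$, where $x$ is the midpoint, is analytic in $|t|\le2$ with uniformly bounded derivative. By equivalence of norms on polynomials of degree $r$, there is an ellipse with foci $\pm1$, depending only on $B$ and $r$, with two properties. On it, $S$ and $S'$ take values in a convex neighborhood of $[-B,B]$ where $F'$ is bounded. Also, $|S-S'|\le C|A|^{-1/2}\|S-S'\|_{L_2(A)}$ there.

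Thus $F(S)-F(S')$ is analytic on the ellipse and obeys the same bound. Its Chebyshev expansion in $t$ converges geometrically. Truncating at degree $CD$ and applying Lemma 1 proves (5.2).

Part (a) follows with $S'=0$. Part (c) follows by expanding $F(m)$ itself on each piece.

For (b), let $2^J\le\nu<2^{J+1}$. Choose $S_j$ bounded by $B$, with at most $C2^j$ pieces and $\|m-S_j\|\le C2^{-j\beta}$, and put $S_{-1}=0$. Apply (5.2) to $S_j,S_{j-1}$ with $D=\lceil\beta+1\rceil(J-j+1)$ for $0\le j\le J$, and add the resulting functions to $F(0)$. The degree is at most $C\sum_j2^j(J-j+1)^2\le C2^J$, and the error is at most $C2^{-J\beta}$. ∎

We turn to the likelihood. For $u$ as in (2.1), put $u_k=u(\lambda_k)$ and

$$H(u)=\sum_{k=1}^N\min(u_k^2,|u_k|),\qquad \delta(z)=\max(1-|z|,1/n).$$

From now on $J=\lceil5\log_2n\rceil$. For a nonreal root, let $\Delta_j=\min_{i\ne j}|z_i-z_j|<2$. The next lemma says that roots near the circle need companions.

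**Lemma 2** *If $K=K(u)\le n$, then*

$$\sum_{j:\ z_j\ \mathrm{nonreal}}\Delta_j/\delta(z_j)\le CL^4\{K+1+H(u)\}.$$

**Proof.** Call a nonreal root isolated if $\Delta_j\ge L^4(1-|z_j|)$. The other nonreal roots contribute at most $KL^4$. Let $E$ be the subset of the circle where $|u|>1$. By (5.1), $E\cap[0,\pi]$ consists of at most $2(K+1)$ intervals. It contains at most $H(u)$ of the $\lambda_k$, so

$$|E|\le C\{K+1+H(u)\}/n. \tag{5.3}$$

Let $z_j$ be isolated, with argument $\vartheta$, and write $\lambda=\vartheta+\Delta_jx/16$. For $i\ne j$ we have $|e^{i\vartheta}-z_i|\ge\Delta_j/2$. Hence

$$\log\Big(1+\frac{e^{i\lambda}-e^{i\vartheta}}{e^{i\vartheta}-z_i}\Big)$$

is analytic and bounded by one for complex $|x|\le2$. On $[-1,1]$, the total contribution of the other roots to $u$ is therefore within $2K2^{-J}\le1/2$ of a polynomial in $x$ of degree $J$. Moreover,

$$\log|e^{i\lambda}-z_j|^2=\log\{(1-|z_j|)^2+4|z_j|\sin^2(\Delta_jx/32)\}$$

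is within $1/2$ of $\log x^2+\log(\Delta_j/16)^2$ when $L^{-3}\le|x|\le1$. So there is a polynomial $P$ of degree at most $J$ with

$$|\log x^2-P(x)|\le2\quad\text{whenever }L^{-3}\le|x|\le1\text{ and }\lambda\notin E. \tag{5.4}$$

Suppose that $\{x\in[-1,1]:\lambda\in E\}$ has measure at most $L^{-3}$. Then $|P|\le2+6\log L$ outside a set of measure $3L^{-3}$. Remez's inequality gives

$$\sup_{[-1,1]}|P|\le(2+6\log L)\exp(CJL^{-3/2})\le C\log L,$$

and Markov's inequality gives $|P'|\le CL^2\log L$ on $[-1,1]$.

There are points $x_1\in[L^{-3},3L^{-3}]$ and $x_2\in[90L^{-3},92L^{-3}]$ at which (5.4) applies. We have $P(x_2)-P(x_1)=o(1)$, whereas $\log x_2^2-\log x_1^2\ge2\log30>6$. This is a contradiction.

Thus $E$ has measure at least $\Delta_j/(16L^3)$ within the arc $|\lambda-\vartheta|\le\Delta_j/16$. These arcs are disjoint for different isolated roots, since their centers are at least $(1-2L^{-4})\max(\Delta_i,\Delta_j)$ apart. The sum of $\Delta_j$ over isolated roots is therefore at most $16L^3|E|$. Now use (5.3) and $\delta\ge1/n$. ∎

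We next discretize the roots. For each $i\ge0$ with $2^i\le n$, choose a maximal $2^{-i}/16$-separated subset $\mathcal Z_i$ of

$$\{z:\ |z|<1,\ \operatorname{Im}z\ge0,\ 2^{-i-1}<\delta(z)\le2^{-i}\}.$$

It has at most $C2^i$ points, and at most $Ch^2$ points in any disc of radius $4h2^{-i}$ with $h\ge1$. Assign to each root $z_j$ in this region a nearest point $\zeta_j\in\mathcal Z_i$, and assign the conjugate points to the conjugates of nonreal roots. Then $|z_j-\zeta_j|\le\delta(z_j)/8$. The multiset of pairs $(\varepsilon_j,\zeta_j)$ is the *label* of $u$.

Fix $\tau\in[0,1)$. Let $\mathcal U(K,K')$ be the set of functions (2.1) with $K$ roots, at most $K'$ of which have modulus greater than $\tau$. For $t\ge1$ put

$$R=C_0L^4\{1+t/(K+1)\},$$

where $C_0$ is a sufficiently large absolute constant.

**Lemma 3** *For $K\le n$, the functions $u\in\mathcal U(K,K')$ with $H(u)\le t$ have at most $n^{K'/4}R^{C(K+1)}$ different labels, where $C=C(\tau)$.*

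**Proof.** Take as vertices the roots with nonnegative imaginary part, counted with multiplicity. The nearest other root of a nonreal vertex can be chosen to be its own conjugate or another vertex. Call a vertex an anchor if it is real, or has modulus at most $\tau$, or has its conjugate as nearest root. From every other vertex draw an arrow to a nearest vertex.

Each cycle in this graph contains at least two nonreal vertices of modulus greater than $\tau$. With their conjugates these are four roots, so there are at most $K'/4$ cycles. Deleting one arrow from each cycle leaves a rooted forest.

Put $h_j=1+\lceil\Delta_j/\delta(z_j)\rceil$ at nonreal vertices and $h_j=1$ at real ones. By Lemma 2, $\sum h_j\le R(K+1)$. Record the following data:

- the shape of the forest as an unlabelled plane forest, with at most $4^{K+1}$ possibilities;
- the sign, scale $i$ and type of each vertex, with at most $(CL)^K$ possibilities;
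- the integers $h_j$, with at most $(CR)^{K+1}$ possibilities.

Now choose the points $\zeta_j$, parents before children. A vertex whose arrow was deleted has at most $Cn$ choices. An anchor of modulus at most $\tau$ has at most $C(\tau)$ choices. Every other anchor lies within $h_j\delta(z_j)$ of $1$ or $-1$, and has at most $Ch_j^2$ choices. Since $\delta$ is 1-Lipschitz, the point assigned to a child is within $2h_j\delta(z_j)$ of the point assigned to its parent, which again leaves $Ch_j^2$ choices. Finally, $\prod h_j\le(R+1)^{K+1}$ by the arithmetic–geometric mean inequality. ∎

Let $V_1,\dots,V_N$ be independent standard exponential variables, and put

$$\Lambda(u)=\sum_{k=1}^N\{V_k(1-e^{-u_k})-u_k\}.$$

The following is the central estimate.

**Lemma 4** *For $0<a<1$ there are $\kappa=\kappa(a)>0$ and $C=C(a,\tau)$ such that, for all large $n$ and all $0\le K'\le K$,*

$$E\sup_{u\in\mathcal U(K,K')}\exp\{a\Lambda(u)+\kappa H(u)\}\le n^{K'/4}L^{C(K+1)}.$$

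**Proof.** We will take $\kappa<\min(a,1-a)$. Maximizing separately in each $u_k$ bounds the exponential by $\prod_kCe^{aV_k}(V_k^{-a-\kappa}+V_k^{-a+\kappa})$, whose expectation is at most $C^N$. This settles the case $K>n$.

Let $K\le n$. Fix an integer $t\ge1$ and a label, and consider the functions $u$ with this label and $t-1\le H(u)<t$.

*Step 1: a polynomial representation.* Put $\varrho(\lambda)=\min(1,\min_j|e^{i\lambda}-\zeta_j|)$. Divide the Fourier frequencies into blocks from left to right. Let $x$ be the first unassigned frequency. If $\varrho(x)<1/n$, let $x$ form a special block by itself. Otherwise let the block consist of the frequencies in $[x,x+\varrho(x)/8]$.

There are at most $K$ special blocks. Successive starting points differ by at least $\{\varrho(x)+1/n\}/16$, and $\varrho$ is 1-Lipschitz. The total number of blocks is therefore at most

$$1+C\int_0^\pi\frac{d\lambda}{\varrho(\lambda)+1/n}\le C(K+1)L.$$

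On a nonspecial block, $\delta(z_j)\le|e^{ix}-\zeta_j|+\delta(z_j)/8$, so $|z_j-\zeta_j|\le|e^{ix}-\zeta_j|/7$. Hence

$$e^{i\lambda}-z_j=(e^{ix}-\zeta_j)(1+y_j),\qquad y_j=\frac{(e^{i\lambda}-e^{ix})-(z_j-\zeta_j)}{e^{ix}-\zeta_j},\qquad|y_j|<\tfrac12 .$$

In (2.1), replace each $\log(1+y_j)$ by its Taylor polynomial of degree $J$. Leave $u$ unchanged on special blocks. The resulting vector $v\in\mathbb R^N$ satisfies $\max_k|u_k-v_k|\le2n^{-4}$.

On each block, $v$ is a trigonometric polynomial of degree at most $J$. Choose an orthonormal basis for the restrictions of these polynomials to each block, and let $(b_i)$ be the coordinates of $v$. There are at most $C(K+1)L^2$ coordinates. Each is a polynomial of degree at most $J$, determined by the label, in at most $3(K+1)$ real variables. The variables are $\alpha$, the real and imaginary parts of the roots, and the values of $u$ on special blocks.

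*Step 2: counting cells.* Put two functions in the same cell if they have the same integers $\beta_i=\lfloor L^2b_i\rfloor$. If a block contributes $H_0$ to $H(u)$, the Euclidean norm of $u$ on it is at most $H_0^{1/2}+H_0$. It follows that

$$\sum_i|b_i|\le CL^{3/2}(K+1+t),\qquad \sum_i|\beta_i|\le R(K+1).$$

We use the sign pattern bound originating with Warren (1968): $w$ real polynomials of degree at most $J$ in $d$ variables, with $w\ge d\ge2$, have at most $(50Jw/d)^d$ sign patterns, zero signs included (Matoušek, 2002, Theorem 6.2.1). Apply it with $d=3(K+1)$ to the polynomials $L^2b_i-j$, for integers $|j|\le R+2$, adding constant polynomials if necessary. There are at most $R^{C(K+1)}$ patterns.

A pattern determines which $\beta_i$ exceed $R$ in modulus, their signs, and the values of all the others. At most $K+1$ exceed $R$, and their moduli have sum at most $R(K+1)$. These moduli have at most $(CR)^{K+1}$ possible values jointly. So there are at most $R^{C(K+1)}$ cells.

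*Step 3: one cell.* Fix $u'$ in a cell. Direct integration gives

$$Ee^{a\Lambda(u')}=\prod_k\{(1-a)e^{au'_k}+ae^{-(1-a)u'_k}\}^{-1}\le e^{-\kappa_aH(u')}$$

for some $\kappa_a>0$. Indeed, the logarithm of the expression in braces is convex in $u_k'$, is quadratic to leading order at zero, and grows linearly at infinity.

Tilt the distribution by $e^{a\Lambda(u')}$. The variables $Y_k=V_ke^{-u'_k}$ are then independent exponentials with means $\mu_k=\{(1-a)e^{u'_k}+a\}^{-1}\le1/a$, and $\sum(\mu_k-1)^2\le Ct$. For $u$ in the cell put $w=u-u'$. Since $1-e^{-w_k}\le w_k$,

$$\Lambda(u)-\Lambda(u')\le\sum_k(Y_k-\mu_k)w_k+\sum_k(\mu_k-1)w_k.$$

The coordinates $b_i$ of $u$ and $u'$ differ by at most $L^{-2}$. Hence $\sum w_k^2\le C(K+1)$, and the last sum is at most $C\{t(K+1)\}^{1/2}$.

On a block with basis $(e_i)$, the contribution to the first sum is at most

$$L^{-2}\sum_i|\langle Y-\mu,e_i\rangle|+4n^{-4}\sum_k|Y_k-\mu_k|, \tag{5.5}$$

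whatever $u$ is. This is a combination of terms $|\langle Y-\mu,e\rangle|$ with unit vectors $e$ and total weight $O(1/L)$. Under the tilted law, $E\exp(a|\langle Y-\mu,e\rangle|/2)\le C$ for every unit vector. By Jensen's inequality, the exponential of (5.5) has expectation at most $e^{C/L}$.

The blocks are independent and number at most $C(K+1)L$. Returning to the original law, we obtain

$$E\sup_{\text{cell}}e^{a\Lambda(u)}\le\exp[-\kappa_a(t-1)+C\{t(K+1)\}^{1/2}+C(K+1)]\le e^{-\kappa_at/2+C(K+1)}.$$

*Step 4: summation.* Take also $\kappa\le\kappa_a/4$. By Lemma 3 and Steps 2 and 3, the expectation in the lemma is at most

$$n^{K'/4}\sum_{t\ge1}R^{C(K+1)}e^{-\kappa_at/4}.$$

Since $\{1+t/(K+1)\}^{C(K+1)}\le\exp\{\kappa_at/8+C'(K+1)\}$, the result follows. ∎

Let $P$ be the law of the periodogram, and let $Q_g$ be the law of independent exponentials with means $g(\lambda_k)$. Write $\mathrm{KL}$ for Kullback–Leibler divergence and put $\Psi(x)=e^x-1-x$. Let $F_n$ be the Fejér kernel with integral one, so that $F_n(y)\le Cn/(1+n^2y^2)$ for $|y|\le\pi$. For smooth spectra, Choudhuri, Ghosal and Roy (2004) compared $P$ with $Q_f$ by contiguity. We need a bound that does not require smoothness.

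**Lemma 5** *For a zero mean stationary Gaussian series with integrable $m$, and any $g\in\mathcal G$,*

$$\mathrm{KL}(P\|Q_g)\le\frac12\sum_{k=0}^{n-1}\int_{-\pi}^\pi F_n(\lambda-\lambda_k)\,\Psi\{m(\lambda)-\log g(\lambda_k)\}\,d\lambda .$$

**Proof.** The law $Q_g$ is that of the periodogram of a Gaussian vector with circulant covariance and eigenvalues $2\pi g(\lambda_k)$. If $\Gamma$ is the true covariance matrix, the data processing inequality gives

$$2\,\mathrm{KL}(P\|Q_g)\le\sum_{k=0}^{n-1}\Big\{\frac{EI^{(n)}(\lambda_k)}{g(\lambda_k)}-1+\log2\pi g(\lambda_k)\Big\}-\log\det\Gamma .$$

The determinant is a product of prediction variances, so Kolmogorov's formula gives $\log\det\Gamma\ge(n/2\pi)\int\log(2\pi f)$. Now use $EI^{(n)}(\lambda_k)=\int F_n(\lambda-\lambda_k)f(\lambda)d\lambda$ and $\sum_kF_n(\lambda-\lambda_k)=n/2\pi$. ∎

**Proof of Theorem 2.** The passage from fractional likelihood moments to risk follows Barron and Cover (1991) and Zhang (2006). Choose $a<1$ with $ac>1/4$, put $\eta=(ac-1/4)/2$, and define

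$$T=\sup_u\{a\Lambda(u)+\kappa H(u)-(ac-\eta)K(u)L\}\ge0,$$

where $u$ ranges over all functions (2.1). Lemma 4 with $\tau=0$ and $K'=K$ gives, for standard exponentials,

$$Ee^T\le\sum_{K\ge0}n^{-\eta K}L^{C(K+1)}\le2L^C. \tag{5.6}$$

Fix $g\in\mathcal G$, and set $V_k=I^{(n)}(\lambda_k)/g(\lambda_k)$ and $\hat u=\log(\hat f/g)$. Then $\Lambda(\hat u)=W(g)-W(\hat f)$. By (2.2), this is at least $c\{K(\hat u)-2K(g)\}L-1$. Hence

$$\kappa H(\hat u)+\eta K(\hat u)L\le T+2cK(g)L+1 .$$

The entropy inequality $E_PT\le\mathrm{KL}(P\|Q_g)+\log E_{Q_g}e^T$ and (5.6) bound the expectation of the right side.

By (5.1), $\min(1,\hat u^2)$ has total variation at most $2\{K(\hat u)+1\}$ on $[0,\pi]$. Its integral is thus at most $C\{H(\hat u)+K(\hat u)+1\}/n$. Also $K(\hat f)\le K(\hat u)+K(g)$. We conclude that, for any law $P$ of the periodogram,

$$nE\,\ell(\hat m,\log g)+L\,EK(\hat f)\le C[\mathrm{KL}(P\|Q_g)+\{K(g)+1\}L]. \tag{5.7}$$

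*The bounded factor.* Let $g_0\in\mathcal G$, with $u_0=\log g_0$ bounded by $B+1$. By (5.1), its total variation is at most $C\{K(g_0)+1\}$. Each point of the circle lies in at most $1+n|y|$ of the arcs from $\lambda_k$ to $\lambda_k+y$, so

$$\sum_k\{u_0(\lambda_k+y)-u_0(\lambda_k)\}^2\le C\{K(g_0)+1\}(1+n|y|).$$

Integrating against $F_n$ gives

$$\sum_k\int F_n(\lambda-\lambda_k)\{m_0(\lambda)-u_0(\lambda_k)\}^2d\lambda\le Cn\|m_0-u_0\|^2+C\{K(g_0)+1\}L. \tag{5.8}$$

We have $\Psi(x)\le Cx^2$ on bounded sets, and $\ell(\hat m,m)\le2\ell(\hat m,\log g)+2\|\log g-m\|^2$. When $s=0$, the theorem now follows from (5.7), (5.8) and Lemma 5 with $g=g_0$.

*The fractional factor.* For $0<d<1$ put $\varphi(y)=e^{(1-d)y}/(1+e^y)$. This function is analytic in $|\operatorname{Im}y|<\pi$ and decays exponentially. By Poisson summation, for $C_1$ large,

$$\frac1L\sum_{|j|\le C_1L^2}\frac{e^{(1-d)j/L}}{x+e^{j/L}}=x^{-d}\Big\{\int\varphi+O(1/n)\Big\},\qquad n^{-2}\le x\le5 .$$

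Reciprocals handle negative $d$. Substitute $x_j(\lambda)=|e^{i\lambda}-e^{i\omega_j}|^2+n^{-2}$, normalize, and multiply over $j$. This gives $g_1\in\mathcal G$ with $K(g_1)\le CL^2$ and $\log g_1=-\sum_jd_j\log x_j+O(1/n)$. In particular, $\|\log g_1-\log f_1\|^2\le C/n$.

The identity $\Psi(x+y)=e^y\Psi(x)+\Psi(y)+x(e^y-1)$ shows that

$$\Psi(x+y)\le C\{\Psi(x)+y^2\}\quad\text{for all }x\text{ and bounded }y. \tag{5.9}$$

We claim that

$$\sum_k\int F_n(\lambda-\lambda_k)\Psi\{\log f_1(\lambda)-\log g_1(\lambda_k)\}\,d\lambda\le CL. \tag{5.10}$$

Fix $\epsilon<1/4$ smaller than a quarter of the circular distance between any two $\omega_j$. Where $|\lambda-\lambda_k|>\epsilon$, we have $F_n\le C/n$. This region contributes $O(1)$, because $f_1$ and $|\log f_1|$ are integrable, and $1/g_1$ and $|\log g_1|$ have bounded averages over the Fourier frequencies.

Where $|\lambda-\lambda_k|\le\epsilon$, the argument of $\Psi$ is $O(|\lambda-\lambda_k|+1/n)$, with one further term if $\lambda_k$ is within $2\epsilon$ of some $\omega_j$. That term is $d_j\log\{(1+y_k^2)/y^2\}$, where $y=n(\lambda-\omega_j)$ and $y_k=n(\lambda_k-\omega_j)$. By (5.9), the $O(\cdot)$ terms contribute $O(1)$ in total. The further term contributes at most a multiple of

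$$\int_{-\infty}^{\infty}\frac{\Psi[d_j\log\{(1+y_k^2)/y^2\}]}{1+(y-y_k)^2}\,dy\le\frac C{1+|y_k|}.$$

For $|y_k|\le2$ this inequality holds because $|2d_j|<1$. For $|y_k|>2$, use (5.9) to replace $1+y_k^2$ by $y_k^2$, substitute $y=y_kv$, and note that $\int\Psi(-2d_j\log|v|)(v-1)^{-2}dv<\infty$. Summing over $k$ proves (5.10).

Take $g=g_0g_1$. By Lemma 5, (5.9) and (5.10), $\mathrm{KL}(P\|Q_g)$ is at most a multiple of the right side of (5.8). The theorem follows from (5.7). ∎

**Proof of Corollary 1.** For an interval $A$, let $e(A)$ be the squared $L_2(A)$ distance from $m_0$ to the polynomials of degree at most $r$. It is continuous in the right endpoint. Cut $[0,\pi]$ from left to right into intervals with $e(A)=1/n$, followed by a last interval with $e(A)\le1/n$.

Suppose $e(A)=1/n$ and $\lambda\in A$. If $h\ge|A|$, then $b^2(\lambda,h)\ge1/(n|A|)$. If $h<|A|$, then $1/(nh)\ge1/(n|A|)$. So $A$ contributes at least $1/n$ to $R_n(m_0)$. The number $\nu$ of intervals is therefore at most $nR_n(m_0)+1\le2nR_n(m_0)$, and $\sigma_\nu^2(m_0)\le\nu/n$.

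Theorem 1(a) with $D=\lceil L\rceil$ and Theorem 2 now give (a). For (b), use Theorem 1(b) with $\nu=\lceil(n/L)^{1/(2\beta+1)}\rceil$. For (c), use Theorem 1(c) with $D=\lceil L\rceil$. In each case the term $sL^3/n$ is absorbed. ∎

**Proof of Theorem 3.** Since $m$ is Lipschitz, Lemma 5 gives $\mathrm{KL}(P\|Q_f)=O(1)$. For any event $A$,

$$P(A)\log\{1/Q_f(A)\}\le\mathrm{KL}(P\|Q_f)+\log2 .$$

It therefore suffices to work under $Q_f$. Put $V_k=I^{(n)}(\lambda_k)/f(\lambda_k)$, $\hat u=\hat m-m$ and $K_0=p_0+q_0$.

(a) Let $\epsilon>0$. By (5.7) with $g=f$, there is $K_1$ such that, for large $n$, the event

$$K(\hat f)\le K_1,\qquad\ell(\hat m,m)\le n^{-1/2}$$

has probability at least $1-\epsilon$. Choose $\tau<1$ larger than the moduli of the roots of $m$. We claim that, on this event and for large $n$, $\hat m$ has at least $p_0$ roots of negative sign and $q_0$ roots of positive sign in $|z|\le\tau$.

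Otherwise there is a sequence of counterexamples converging to $m$ in measure. Pass to a subsequence with fixed signs whose roots converge in the closed disc. The constants $\alpha$ must then converge too, so $m$ has a representation (2.1) with the limiting roots. Comparing Fourier coefficients shows that the power sums $\sum_j\varepsilon_jz_j^l$, $l\ge1$, equal those of the true roots. The signed multiplicities therefore agree at every nonzero point, a contradiction.

Hence, on this event, incorrect orders imply $K(\hat f)=K_0+j$ for some $1\le j\le K_1$. In that case $\hat u$ has at most $K_0+K_1$ roots, at most $j$ of them have modulus greater than $\tau$, and $\Lambda(\hat u)\ge cjL-1$. Choose $a<1$ with $ac>1/4$. By Lemma 4 and Markov's inequality, the probability of this is at most

$$C\sum_{j=1}^{K_1}n^{j/4-acj}L^{C(K_0+K_1+1)}\to0.$$

Since $\epsilon$ is arbitrary, (a) follows.

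(b) Choose $\gamma'$ and $b$ with $\gamma<\gamma'$ and $4c<b<1-\gamma'$, and put $\nu=\lceil n^{\gamma'}\rceil$. With probability tending to one, at least $\nu$ of the $V_k$ exceed $bL$. For $\nu$ such indices, multiply $f$ by

$$\prod_\pm\frac{|e^{i\lambda}-(1-\epsilon V_k^{1/2})e^{\pm i\lambda_k}|^2}{|e^{i\lambda}-(1-\epsilon)e^{\pm i\lambda_k}|^2}.$$

This factor has four roots. As $\epsilon\to0$, it tends to $V_k$ at $\lambda_k$ and to one at the other frequencies $\lambda_1,\dots,\lambda_N$. In the limit it lowers $W$ by $V_k-1-\log V_k\ge\{b-o(1)\}L$. Since $b>4c$, (2.2) implies that, for some $c'>0$,

$$\Lambda(\hat u)\ge c'\{K(\hat u)+\nu\}L. \tag{5.11}$$

On the other hand, (5.6) applied with penalty constant one gives $\Lambda(\hat u)\le K(\hat u)L+O_P(\log L)$. Hence $K(\hat f)\ge n^\gamma$ with probability tending to one.

It remains to bound $H_1=\sum_k\min(1,\hat u_k^2)$ from below. By exponential tail bounds, with probability tending to one,

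$$\max_k(V_k-1-\log V_k)\le CL,\qquad\Big|\sum_{k\in A}(V_k-1)\Big|\le CL|A|^{1/2}$$

for all intervals $A$ of indices. The indices with $|\hat u_k|>1$ then contribute at most $CLH_1$ to $\Lambda(\hat u)$.

Each other index contributes at most $(V_k-1)w_k$, where $w_k=1-e^{-\hat u_k}$ and $|w_k|\le2|\hat u_k|$. By (5.1), these indices form at most $2\{K(\hat u)+1\}$ runs on which $w_k$ is monotone and of one sign. Number a run so that $|w_i|$ decreases. Summation by parts bounds its contribution by

$$CL\sum_i|w_i|(\sqrt i-\sqrt{i-1})\le CL^{3/2}\Big(\sum_iw_i^2\Big)^{1/2}.$$

Therefore

$$\Lambda(\hat u)\le CLH_1+CL^{3/2}[\{K(\hat u)+1\}H_1]^{1/2}.$$

Together with (5.11), this gives $H_1\ge\nu/(CL)\ge n^\gamma$ for large $n$. ∎
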